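# Sketching Costs a Factor of the Horizon in Offline Learning of Regular Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much memory is needed to learn a Regular Decision Process (RDP) from a stream of logged episodes. Deb et al. [1] proposed two improvements to offline RDP learning: a language metric, which saves samples, and Count-Min-Sketch (CMS), which saves memory. We show that no algorithm obtains both savings without re-reading the data. Let $H$ be the horizon, $d$ the minimum occupancy, $\mu_0\le 1/(8H)$ the distinguishability, and $N_0=1/(d\mu_0^2)$. At the lowest level of the language hierarchy, the optimal number of episodes for a one-pass learner with $S\ge\widetilde\Omega(H/d)$ bits is

$$\widetilde\Theta\left(N_0\Big(1+\frac{H}{1+S/N_0}\Big)\right).$$

Thus a memory the size of the sketches costs a factor $H$ in samples, and storing raw pieces of episodes is a near-optimal use of any larger memory. For learners with $P$ passes and at most $\mu_0^{-2}H^{-6}$ bits, we prove a lower bound of $\widetilde\Omega(N_0(1+H/P))$. Both lower bounds also apply to finding a near-optimal policy.

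## 1 Introduction

In many Reinforcement Learning (RL) problems, the last observation is not enough to predict what happens next. Regular Decision Processes [4] describe such problems with a hidden finite automaton that reads the history. Offline algorithms for RDPs reconstruct this automaton one layer at a time, merging two candidate states when their futures look alike [1–3].

Deb et al. [1] improve this comparison in two ways. By testing a small family of languages, they remove the polynomial dependence of the sample size on the horizon. By replacing exact counts with CMS [5], they reduce the space used by a test. However, the statistics of a layer can only be collected once the previous layers are known. Their algorithm must therefore keep the episodes, re-read them for each layer, or use new episodes for each layer. Each option costs a factor $H$ in one resource.

One might hope to avoid this cost with a better sketch that summarizes all layers at once. We prove that no such sketch exists, even for learners with unlimited computation.

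**Example 1 (Noisy relay).** An agent enters one of $B$ labelled corridors at random. At each step it sees two lamps, each lit independently with probability $1/2$. One lamp is wired to a hidden switch and toggles it when lit, and the other does nothing. The wiring is unknown and depends on the corridor and the step. The agent may *pass*, which pays 1 with probability $1/2$. It may also *bet*, which pays 1 with probability $(1\pm\mu)/2$ according to the switch. If the earlier wiring is known, about $1/\mu^2$ visits reveal the next wire.

**Contributions.** We characterize the one-pass trade-off between memory and samples for $\mu_0\le1/(8H)$. The result is tight in $H$, $d$, $\mu_0$ and $S$ simultaneously, up to logarithmic factors.

| Memory $S$ | Episodes necessary and sufficient |
|---|---|
| below $H/d$ | learning is impossible |
| from $H/d$ to $N_0$ | $HN_0$ |
| from $N_0$ to $HN_0$ | $HN_0^2/S$ |
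| above $HN_0$ | $N_0$ |

The sketches of [1] fall in the second row. For a smaller range of memory, we also show that one pass per layer is nearly optimal at sample size $\widetilde O(N_0)$. The main tool is an information inequality, proved by planting many independent wirings in the same data.

### 1.1 Related work

**RL in RDPs.** Cipollone et al. [3] give the first offline guarantees. They also prove a lower bound of order $H/\mu_0+C^*H^2/\varepsilon^2$, where $C^*$ is the concentrability and $\mu_0$ is the $L_1^{\mathsf p}$-distinguishability. That bound does not involve memory. Language metrics and CMS are introduced for RDPs in [1] and its conference version [2]. Murjani and Patel [6] study whether a behavior policy separates two given RDPs at all.

**Automata from data streams.** Balle et al. [7] and Baumgartner and Verwer [8] use sketches to learn probabilistic automata from streams, and prove upper bounds. We know of no earlier lower bound that separates streaming from batch learning of distinguishable automata or RDPs by a factor of the horizon.

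**Memory lower bounds.** The encoding of noisy parities in automata is due to Kearns et al. [9]. Raz [10] proved that learning parities needs large memory or exponentially many samples. This has been extended to noise [11, 12] and to several passes [13, 14]. Those results do not give our trade-off. The noisy relay reveals a label for every prefix, so it can be learned with nearly minimal memory and polynomially many samples. The question here is how quickly a learner can advance through the layers.

**Techniques.** We use communication arguments for estimation [15], the round-by-round view of pointer chasing [16], density-restoring partitions [17], and direct sums of information [18]. The additional wirings are inspired by quiet planting [19]. A related device, posterior replicas, is used for Gaussian regression in [20].

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\theta_{\le t}$, $\theta_{>t}$ for the prefix and suffix of a string. Entropy $\operatorname{Ent}$ and mutual information $I$ are measured in nats. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in the problem parameters. Throughout,

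$$N_0=\frac1{d\mu_0^2},\qquad \Lambda=\ln\frac1{d\mu_0}.$$

### 2.1 Language metrics

A family $\mathcal X$ of sets of episode suffixes defines the *language metric* $L_{\mathcal X}(p,p')=\max_{X\in\mathcal X}|p(X)-p'(X)|$ [1]. The sets that fix a prefix give the prefix distance $L_\infty^{\mathsf p}$.

The smallest family in the hierarchy of [1] is $\mathcal X_{1,1,1}$. Its languages state that one given action, reward or value of an observation feature occurs in the first step, in the last step, or in some step. Its size is linear in the number of actions, rewards and feature values.

### 2.2 Episodic regular decision processes

An episodic RDP has layers of states $\mathcal Q_0=\{q_0\},\mathcal Q_1,\dots,\mathcal Q_{H+1}$. At time $t\in\{0,\dots,H\}$, the agent takes an action $a_t$. An observation $o_t$ and a reward $r_t$ are drawn from distributions determined by $(q_t,a_t)$, and the state becomes $q_{t+1}=\tau(q_t,a_to_t)$. The action $a_0$ is a dummy and $o_H$ is a termination symbol.

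A policy maps past actions and observations to a distribution over actions. It is *regular* if it depends only on the current state. It is *$\varepsilon$-optimal* if, for every initial observation, its expected return is within $\varepsilon$ of the optimum.

**Example 2 (RDP for the noisy relay).** Let $h=H-1$. For a wiring $\theta\in\{0,1\}^h$ and lamps $x=(x_{t,0},x_{t,1})_{t\in[h]}\in(\{\pm1\}^2)^h$, the switch at time $t$ is

$$s_t(\theta,x)=\prod_{j\le t}x_{j,\theta_j}.$$

An instance consists of wirings $\theta^1,\dots,\theta^B$. The observation at time $t\le h$ is $(b,x_{t+1})$. Here $b\in[B]$ is drawn uniformly at time 0 and written in binary, and each $x_{t+1}$ is fresh and uniform.

For $t\in[h]$, the state is $(t,b,s)$ with $s=s_t(\theta^b,x)$. The reward is Bernoulli with mean $(1+\mu a_ts)/2$, where $a_t\in\{0,1\}$. Layers $H$ and $H+1$ have one state each, and $r_0=r_H=0$.

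**Occupancy and distinguishability.** Fix a regular behavior policy. Its *minimum occupancy* is the least positive probability of an event $\{q_t=q,\ a_to_t=ao\}$. Each state in $\mathcal Q_t$ induces a distribution on suffixes $a_to_t/r_t\cdots a_Ho_H/r_H$. The *$L$-distinguishability* is the least $L$-distance between the distributions of two distinct states in the same layer.

## 3 Learning RDPs with bounded memory from offline data

The dataset is a sequence of $N$ independent episodes generated by the behavior policy.

**Definition 1.** A *$P$-pass learner with $S\ge1$ bits* reads the dataset $P$ times in order and keeps one of $2^S$ memory states between episodes. Each update is an arbitrary function of the memory, the current episode, the position in the stream and a random seed. The output is a function of the final memory and the seed.

A learner *recovers the automaton* if it outputs $\tau$ on all transitions of positive occupancy, up to renaming states.

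**Definition 2.** The class $\mathfrak R(H,d,\mu_0)$ consists of the minimal RDPs of horizon $H$, paired with regular behavior policies, such that:

- actions and rewards are binary;
- non-terminal observations have at most $\log_2(1/d)$ binary features;
- the minimum occupancy is at least $d$;
- the $L_{\mathcal X_{1,1,1}}$-distinguishability is at least $\mu_0$.

In this class, $|\mathcal X_{1,1,1}|=O(\log(1/d))$.

At the accuracy required in [1], a CMS has $\widetilde O(H)$ rows and $O(1/\mu_0)$ columns. A layer has at most $1/d$ candidate states, so its sketches occupy $\widetilde O(H/(d\mu_0))$ bits. Storing $N_0$ episodes takes $\widetilde O(H/(d\mu_0^2))$ bits. The saving is therefore largest when $\mu_0$ is small, which is the regime we study.

## 4 Limits of tractable offline learning

### 4.1 The hard instances

**Assumption 1.** $H\ge8$, $0<d\le1/16$ and $0<\mu_0\le1/(8H)$.

The *relay instances* are those of Example 2 with the uniform behavior policy, $\mu=8\mu_0$, and $B$ the largest power of two not exceeding $1/(16d)$. In particular, $\mu\le1/H$ and $B/\mu^2=\Theta(N_0)$.

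These instances belong to $\mathfrak R(H,d,\mu_0)$. Every positive occupancy is at least $1/(16B)\ge d$. States in different corridors are separated with certainty by a feature of the next observation. For the two states of one corridor, the probabilities that the first reward is 1 differ by $\mu/2$.

The instances also meet the other assumptions of [1]. Their $L_\infty^{\mathsf p}$-distinguishability is at least $\min(1/16,\mu/8)=\mu_0$, as one-step prefixes show. Their concentrability is at most 2, because actions do not affect the state.

### 4.2 Analysis

We begin with the upper bound. It comes from a simple variant of the algorithm AdaCT-H [1, 3] that processes $W$ layers with each batch of episodes (Appendix A).

**Theorem 1.** Let $P,W\ge1$ be integers. Suppose that the minimum occupancy is at least $d$ and the $L_{\mathcal X}$-distinguishability is at least $\mu_0$, with at most $|\mathcal X|$ languages per layer. There is a $P$-pass learner that recovers the automaton with probability at least $1-\delta$ from

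$$N=N_1\Big\lceil\frac{H+1}{PW}\Big\rceil\text{ episodes},\qquad N_1=\Big\lceil25N_0\ln\frac{3(H+1)|\mathcal X|}{d\delta}\Big\rceil,$$

using $\widetilde O\big((H+|\mathcal X|)/d+(W-1)|\mathcal X|N_0\big)$ bits.

Call a learner *successful* if, on every relay instance, it recovers the automaton with probability at least $2/3$. We also call it successful if it instead returns an $(H\mu_0/4)$-optimal policy with that probability. Below, $c>0$ is an absolute constant.

**Theorem 2.** Under Assumption 1, every successful one-pass learner with $S$ bits needs

$$N\ge cN_0\left(1+\frac{H}{\Lambda^3(1+\Lambda S/N_0)}\right).$$

**Theorem 3.** Under Assumption 1, every successful $P$-pass learner with $S\le\mu_0^{-2}H^{-6}$ bits needs

$$N\ge cN_0\left(1+\frac{H}{\Lambda^4P}\right).$$

The proofs are in Appendix B. Combining Theorem 2 with Theorem 1, for the largest $W\le H+1$ that fits in memory, gives the trade-off.

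**Corollary 4.** There is an absolute constant $C$ such that, under Assumption 1 and for $S\ge\Lambda^CH/d$, the minimax number of episodes for recovering the automaton over $\mathfrak R(H,d,\mu_0)$, in one pass and with probability $2/3$, is

$$\widetilde\Theta\left(N_0\Big(1+\frac H{1+S/N_0}\Big)\right).$$

On relay instances, the automaton determines an optimal policy, so the same rate is tight there for policy learning.

Under Assumption 1, the CMS budget is $\widetilde O(N_0)$. Any one-pass method with this budget needs $\widetilde\Omega(HN_0)$ episodes, whatever data structure it uses. For several passes, Theorem 3 matches Theorem 1 with $W=1$. For example, take $d=1/16$ and $\mu_0=H^{-8}$. The CMS budget is then $\widetilde O(H^9)$, and even a learner with $H^{10}$ bits needs $\widetilde\Omega(H)$ passes to learn from $\widetilde O(N_0)$ episodes.

The term $cN_0$ holds with unlimited memory. Hence the dependence $1/\mu_0$ printed in Theorems 1 and 2 of [1] must be $1/\mu_0^2$. The quadratic dependence already appears in the upper bounds of [2].

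To prove Theorem 2, we cut the stream into blocks of slightly fewer than $N_0$ episodes. Suppose that no continuation of the known part of a wiring is very likely. We show that about $1/\mu^2$ independent wirings can then be planted in one corridor's data, so that each looks like the true one. A memory state must divide its information among all of them. Each block therefore reveals only $\widetilde O(1+S/N_0)$ wires per corridor on average.

## 5 Conclusion

The sample savings of language metrics and the memory savings of sketches cannot be combined in one pass, and we have determined the trade-off between them up to logarithmic factors. Two ranges remain open. The lower bounds assume $\mu_0\le1/(8H)$, and Theorem 3 covers only $S\le\mu_0^{-2}H^{-6}$. We conjecture that under Assumption 1, Theorem 1 is nearly optimal on $\mathfrak R(H,d,\mu_0)$ for all $P$ and $S$.

## Appendix A. Pseudocode of the windowed learner

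Split the dataset into batches of $N_1$ episodes, and the times $0,\dots,H$ into consecutive groups of $W$ (the last may be shorter). For each group in order:

1. Read the next batch, starting a new pass if necessary. Use the learned transitions to find each episode's state at the start of the group.
2. If $W>1$, store that state. For each time $t$ in the group, also store $a_to_t$ and the bits recording which languages contain the suffix starting at $t+1$.
3. For each time $t$ in the group, in order:
   - For each observed candidate $qao$, compute the frequency of each language among its suffixes. If $W=1$, do this with counters while reading the batch. Abort if there are more than $1/d$ candidates.
   - Go through the candidates. Merge each with an already promoted candidate whose frequencies are all within $\mu_0/2$ of its own. If there is none, promote it to a new state.
   - Advance the stored states, if any, along the new transitions.

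## Appendix B. Proof of theorems

### B.1 Proof of Theorem 1

Each of the at most $(H+1)/d$ true transitions of positive occupancy is processed with a predetermined batch. By a Chernoff bound, it occurs there at least $N_1d/2$ times, except with probability $e^{-N_1d/8}$.

The suffixes that follow it are independent draws from the distribution of its target state. By Hoeffding's inequality, all their language frequencies are accurate to $\mu_0/5$, except with probability $2|\mathcal X|e^{-N_1d\mu_0^2/25}$. The total failure probability is at most $\delta$. These events are defined by the true automaton, so reusing a batch is harmless.

Outside the failure event, candidates with the same target are within $2\mu_0/5$, and all others are at least $3\mu_0/5$ apart. Induction on $t$ shows that every layer is correct.

The automaton takes $\widetilde O(H/d)$ bits and the counters take $\widetilde O(|\mathcal X|/d)$ bits. Step 2 takes $\widetilde O(W|\mathcal X|N_1)$ bits when $W>1$. ∎

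### B.2 Reduction to learning the wirings

A *sample* is a pair $z=(x,y)\in(\{\pm1\}^2)^h\times\{\pm1\}^h$. Let $U$ be the uniform distribution on samples. We identify distributions with their densities relative to $U$, and set

$$\nu_{\theta,t}(z)=\prod_{j\le t}\big(1+\mu y_js_j(\theta,x)\big),\qquad\nu_\theta=\nu_{\theta,h}.$$

An episode in corridor $b$ can be generated from a sample of $\nu_{\theta^b}$ and independent coins, by setting $r_t=(1+y_t)/2$ whenever $a_t=1$. Let $h_0=\lceil h/2\rceil$.

**Lemma 5.** The prefixes $\theta^1_{\le h_0},\dots,\theta^B_{\le h_0}$ can be computed from the automaton, and also from any $(H\mu_0/4)$-optimal policy.

*Proof.* The automaton gives the partition of the lamp sequences by the value of $s_h(\theta^b,x)$. This determines the monomial $s_h(\theta^b,\cdot)$, and hence $\theta^b$.

Given a policy, fix $b$ and let $\phi_t(x)=\mathbb E[2a_t-1\mid b,x]\in[-1,1]$. This function depends only on the policy. Averaging the suboptimality over the initial lamps gives

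$$\frac\mu4\sum_{t\le h}\Big(1-\mathbb E_x[\phi_t(x)s_t(\theta^b,x)]\Big)\le\frac{H\mu}{32}.$$

Let $\Phi(\theta)=\sum_{t=h_0}^h\mathbb E_x[\phi_t(x)s_t(\theta,x)]$, a sum of $\ell\ge H/2$ terms. The display implies $\Phi(\theta^b)\ge\ell-H/8\ge3\ell/4$.

If $\theta_{\le h_0}\ne\theta^b_{\le h_0}$, then $\mathbb E_x|s_t(\theta,x)+s_t(\theta^b,x)|=1$ for all $t\ge h_0$. Hence $\Phi(\theta)+\Phi(\theta^b)\le\ell$. Every maximizer of $\Phi$ therefore has the correct prefix. ∎

Draw the wirings independently and uniformly. Fix a seed for which the final memory yields these $Bh_0$ bits with probability at least $2/3$. This already forces $S\ge Bh_0-1=\Omega(H/d)$.

Since $\mathrm{KL}(\nu_\theta\|U)\le h\mu^2$, Fano's inequality gives $Nh\mu^2\ge(\frac23Bh_0-1)\ln2$. Therefore

$$N\ge B/(9\mu^2).\tag{1}$$

For any absolute constant $C_0$, (1) proves Theorems 2 and 3 when $H\le C_0\Lambda^3$. From now on we assume $1/\mu\ge H\ge C_0\Lambda^3$, with $C_0$ sufficiently large. We also use $\Lambda\ge6$ and $h,B,1/\mu\le e^\Lambda$.

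**Blocks.** Let $n$ be an integer with $18\Lambda\le n\le\mu^{-2}$. Cut the dataset into $K=\lceil N/\lfloor Bn/2\rfloor\rceil$ blocks of at most $Bn/2$ episodes. Then $K\le3N/(Bn)+1$, so (1) gives

$$N\ge BnK/12.\tag{2}$$

Supply block $r$ with an independent tuple $Z^{r,b}\sim\nu_{\theta^b}^n$ for each corridor $b$. Generate its episodes from these samples, continuing arbitrarily if a supply runs out. If $K\le h$, a Chernoff bound shows that this happens with probability at most $KBe^{-n/6}\le1/6$. The learner then still finds the prefixes with probability at least $1/2$.

### B.3 The information in one block

In this subsection and the next, we assume $S\le e^{5\Lambda}$. Otherwise $S\ge HN_0$, and (1) proves Theorem 2. Set

$$k=\lceil400\Lambda\rceil,\qquad n=\Big\lfloor\frac1{100\mu^2k^3}\Big\rfloor,\qquad m=\Big\lfloor\frac1{1600\mu^2k}\Big\rfloor.$$

For large $C_0$, we have $n\ge18\Lambda$, $m\ge72$ and $\mu k\le1/64$.

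Write $\mathbb P\preceq\mathbb Q$ if $\mathbb P(E)\le6\mathbb Q(E)+e^{-5\Lambda}$ for all events $E$. Applying the same random map to both sides preserves this relation.

**Lemma 6.** Let $\mathbb P\preceq\mathbb Q$ be laws of a pair $(V,M)$, where $M$ takes at most $2^S$ values. Then $I_{\mathbb P}(V;M)\le6I_{\mathbb Q}(V;M)+6$.

*Proof.* The measure $\min(\mathbb P,6\mathbb Q)$ has mass $a\ge1-e^{-5\Lambda}$. Let $\mathbb O$ be its normalization. Then $\mathbb P$ is a mixture in which $\mathbb O$ has weight $a$, and $\mathbb Q$ is a mixture in which it has weight $a/6$. Conditioning on the bit that selects the component changes mutual information by at most $\ln2$. Hence

$$I_{\mathbb P}\le aI_{\mathbb O}+(1-a)S\ln2+\ln2,\qquad (a/6)I_{\mathbb O}\le I_{\mathbb Q}+\ln2.$$

Together these give $I_{\mathbb P}\le6I_{\mathbb Q}+8\ln2$. ∎

Call a random binary string $\theta$ *spread* if $\Pr(\theta_{\le u}=v)\le2^{-u/2}$ for all $u$ and $v$. The next lemma is the core of the argument.

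**Lemma 7.** Let $\theta$ be spread, of length $h'\le h$, and let $Z\sim\nu_\theta^n$ consist of samples of length $h'$. Let $M$ be obtained from $Z$ by a random map with at most $2^S$ values. Then

$$I(\theta;M)\le13+\frac{72}m\,I(Z;M\mid\theta).$$

*Proof.* We linearize the model, plant $m$ wirings in it, and then divide the information among them.

**Step 1: linearization.** The index $w$ ranges over those of $k,2k,4k,\dots$ that are less than $h'$. Let $g_w(\theta,z)$ equal

$$\sum_{w<t\le\min(2w,h')}y_ts_t(\theta,x)$$

if this sum has absolute value at most $\sqrt{wk}$, and 0 otherwise.

Negating $y$ shows that $\mathbb E_Ug_w(\theta,\cdot)=0$. If $\theta_j\ne\theta'_j$ for some $j\le w$, negating $x_{j,\theta_j}$ negates $g_w(\theta,\cdot)$ and preserves $g_w(\theta',\cdot)$. These two functions are then orthogonal under $U$.

Let $G=\sum_wg_w$. Then $|G|\le4\sqrt{hk}$, so $\mu|G|\le4\sqrt{\mu k}\le1/2$. Thus $\tilde\nu_\theta=1+\mu G(\theta,\cdot)$ is a density. Both $\nu_\theta$ and $\tilde\nu_\theta$ are at most $e$, and $\nu_\theta\ge1/4$. Consequently $\xi=\ln(\nu_\theta/\tilde\nu_\theta)$ satisfies $|\xi|\le2$.

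Let $\mathcal T$ be the event that no sum is truncated. Hoeffding's inequality gives $U(\mathcal T^c)\le2he^{-k/2}$. On $\mathcal T$, the bound $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$ gives

$$|\xi|\le\mu k+\mu^2h+16\mu^2hk\le\beta:=18\mu k.$$

The two KL divergences between $\nu_\theta$ and $\tilde\nu_\theta$ sum to

$$\mathbb E_U[(\nu_\theta-\tilde\nu_\theta)\xi]\le e\,\mathbb E_U\xi^2\le3\beta^2.$$

So under either law, $\xi1_{\mathcal T}$ has mean at most $4\beta^2$ in absolute value.

We have $4n\beta^2\le1/2$ and $1/(8n\beta^2)\ge k/26$. By Hoeffding's inequality, under either product law the likelihood ratio of $n$ samples lies in $[1/e,e]$, except with probability $2e^{-k/26}+en\,U(\mathcal T^c)\le e^{-8\Lambda}$. For all $\theta$ and $E$, therefore,

$$\nu_\theta^n(E)\le e\,\tilde\nu_\theta^n(E)+e^{-8\Lambda},\qquad\tilde\nu_\theta^n(E)\le e\,\nu_\theta^n(E)+e^{-8\Lambda}.\tag{3}$$

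**Step 2: three auxiliary facts.** Let $\vartheta=(\theta,\sigma)$, where $\sigma$ is an independent uniform sign. Define

$$f_w=\sigma g_w,\qquad F_w=\sum_{w'\le w}f_{w'},\qquad f=\sum_wf_w,\qquad\kappa=1+\mu f,$$

with $F_{k/2}=0$. Then $|F_w|\le4\sqrt{wk}$ and $\kappa\in[1/2,3/2]$. The mean of $\kappa(\vartheta,z)$ over either argument is 1.

First, two independent copies of $\theta$ share their first $w$ bits with probability at most $2^{-w/2}$. Expanding the square and using orthogonality gives, for every function $\psi$,

$$\mathbb E_{z\sim U}\big(\mathbb E_\vartheta[f_w(\vartheta,z)\psi(\vartheta)]\big)^2\le\|\psi\|_\infty^2\,wk\,2^{-w/2}.\tag{4}$$

Second, for any bilinear form and any two such sums $f,f'$, grouping terms by the larger index gives

$$\langle f,f'\rangle=\sum_w\big(\langle f_w,F'_w\rangle+\langle F_{w/2},f'_w\rangle\big).\tag{5}$$

Third, let $\eta=2e^{-k/20}$. For arbitrarily dependent random variables $X_w$,

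$$0\le X_w\le\frac w{100}\ \text{ and }\ \mathbb EX_w\le\frac w{20}2^{-w/8}\ \text{ for all }w\quad\Longrightarrow\quad\mathbb Ee^{\sum_wX_w}\le1+\eta.\tag{6}$$

Indeed, telescoping gives $e^{\sum_wX_w}-1\le\sum_wX_we^{w/50}$, and $\frac w{20}2^{-w/8}e^{w/50}\le e^{-w/20}$ for $w\ge400$.

**Step 3: planting $m$ wirings.** Let $\vartheta^1,\dots,\vartheta^m$ be independent copies of $\vartheta$. For $0\le j\le m$, define the density

$$\gamma_j(z)=\frac1{\alpha_j}\prod_{i\le j}\kappa(\vartheta^i,z),\qquad\alpha_j=\mathbb E_{z\sim U}\prod_{i\le j}\kappa(\vartheta^i,z).$$

We show that $n$ samples cannot detect the addition of one more random wiring.

Let $\rho(z,z')=\mathbb E_\vartheta[\kappa(\vartheta,z)\kappa(\vartheta,z')]=1+\mu^2\mathbb E_\vartheta[f(\vartheta,z)f(\vartheta,z')]$. Expand the last expectation by (5). Let $X_w$ be $2m\mu^2$ times the sum of the absolute values of the two terms with index $w$. Then $X_w\le16m\mu^2wk\le w/100$, and (4) gives $\mathbb E_{U\times U}X_w\le(w/100)2^{-w/4}$. By (6),

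$$\mathbb E_{U\times U}\,\rho^j\le1+\eta\qquad\text{for all }j\le2m.\tag{7}$$

Fix $j<m$. We have $\mathbb E\alpha_j=1$ and $\mathbb E\alpha_j^2=\mathbb E_{U\times U}\rho^j$. By Chebyshev's inequality, the event $\mathcal G=\{\alpha_j\ge1/2\}$ fails with probability at most $4\eta$.

Let $\Gamma_w(z,z')=\mathbb E_\vartheta[f_w(\vartheta,z)f_w(\vartheta,z')]$. By Cauchy–Schwarz, (4) and (7),

$$\mathbb E\big[1_{\mathcal G}\,\mathbb E_{\gamma_j\times\gamma_j}|\Gamma_w|\big]\le4\,\mathbb E_{U\times U}\big[|\Gamma_w|\rho^j\big]\le6wk\,2^{-w/4}.\tag{8}$$

For any function $\phi$ of $z$ with $|\phi|\le4\sqrt{wk}$, put $\bar\phi=\phi-\mathbb E_{\gamma_j}\phi$. For a fresh copy $\vartheta$,

$$\mathbb E_\vartheta\operatorname{Cov}_{\gamma_j}\big(f_w(\vartheta,\cdot),\phi\big)^2=\mathbb E_{\gamma_j\times\gamma_j}\big[\Gamma_w(z,z')\bar\phi(z)\bar\phi(z')\big]\le64wk\,\mathbb E_{\gamma_j\times\gamma_j}|\Gamma_w|.\tag{9}$$

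Given $\vartheta^1,\dots,\vartheta^j$, let $\chi_j^2$ be the chi-square divergence of the mixture $\mathbb E_{\vartheta^{j+1}}\gamma_{j+1}^n$ from $\gamma_j^n$. The density of $\gamma_{j+1}$ relative to $\gamma_j$ is $\kappa(\vartheta^{j+1},\cdot)/\mathbb E_{\gamma_j}\kappa(\vartheta^{j+1},\cdot)$. Writing $f,\kappa$ and $f',\kappa'$ for the functions of two fresh copies $\vartheta,\vartheta'$, we obtain

$$1+\chi_j^2=\mathbb E_{\vartheta,\vartheta'}\left(1+\frac{\mu^2\operatorname{Cov}_{\gamma_j}(f,f')}{\mathbb E_{\gamma_j}\kappa\;\mathbb E_{\gamma_j}\kappa'}\right)^n\le\mathbb E_{\vartheta,\vartheta'}\exp\big(4n\mu^2|\operatorname{Cov}_{\gamma_j}(f,f')|\big).$$

Expand the covariance by (5). Now let $X_w$ be $4n\mu^21_{\mathcal G}$ times the sum of the absolute values of the two terms with index $w$. Then $X_w\le32n\mu^2wk\le w/100$. By (8), (9) and Cauchy–Schwarz,

$$\mathbb EX_w\le160n\mu^2wk\,2^{-w/8}\le\frac w{20}2^{-w/8}.$$

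So (6) gives $\mathbb E[1_{\mathcal G}\chi_j^2]\le\eta$. In total variation,

$$\mathbb E\,\mathrm{TV}\big(\mathbb E_{\vartheta^{j+1}}\gamma_{j+1}^n,\ \gamma_j^n\big)\le4\eta+\tfrac12\sqrt\eta\le e^{-10\Lambda}.\tag{10}$$

The bound on $\chi_0^2$ uses only absolute values of covariances, so it remains valid with both signs fixed to $+1$. Hence also

$$\mathrm{TV}(\mathbb E_\theta\tilde\nu_\theta^n,\ U^n)\le e^{-10\Lambda}.\tag{11}$$

**Step 4: dividing the information.** Let $\mathbb P$ be the law in the statement. Let $\mathbb F$ be the law under which $Z\sim\gamma_m^n$ and $M$ is produced from $Z$ by the same random map.

Summing (10) over at most $m\le e^{2\Lambda}$ steps has two consequences under $\mathbb F$. The pair $(\vartheta^1,Z)$ is within $e^{-8\Lambda}$ of the law in which $Z\sim\gamma_1^n$, and $Z$ alone is within $e^{-8\Lambda}$ of $U^n$. Also, $\gamma_1=\tilde\nu_{\theta^1}$ when $\sigma^1=+1$, which has probability $1/2$. With (3) and (11), this yields

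$$\mathbb P_{(\theta,Z)}\preceq\mathbb F_{(\theta^1,Z)},\qquad\mathbb F_Z\preceq\mathbb P_Z.$$

Under $\mathbb F$, the planted wirings are independent and play symmetric roles. Therefore

$$m\,I_{\mathbb F}(\theta^1;M)\le I_{\mathbb F}(\theta^1,\dots,\theta^m;M)\le I_{\mathbb F}(Z;M).$$

Applying Lemma 6 twice,

$$I_{\mathbb P}(\theta;M)\le6+\frac6mI_{\mathbb F}(Z;M)\le6+\frac{36}m\big(1+I_{\mathbb P}(Z;M)\big).$$

Finally, substitute $I_{\mathbb P}(Z;M)=I_{\mathbb P}(\theta;M)+I_{\mathbb P}(Z;M\mid\theta)$ and use $m\ge72$. ∎

### B.4 Proof of Theorem 2

The following lemma adapts the density-restoring partition of [17] to prefixes.

**Lemma 8.** For every random binary string $\theta$ of fixed length, there are a function $J=J(\theta)$ and strings $v_j$ with two properties. Given $J=j$, the string $\theta$ starts with $v_j$ and its remaining suffix is spread. Moreover, $\operatorname{Ent}(J)\le1+\frac{\ln2}2\mathbb E|v_J|$.

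*Proof.* Let $\Omega_1$ be the support of $\theta$. While $\Omega_j$ is nonempty, choose a longest $v_j$ such that

$$\Pr(\theta\text{ starts with }v_j\mid\Omega_j)\ge2^{-|v_j|/2}.$$

The empty string always qualifies. Set $J=j$ on the strings of $\Omega_j$ that start with $v_j$, and remove them to obtain $\Omega_{j+1}$. By maximality of $v_j$, the suffix is spread given $J=j$.

Let $\omega_j=\Pr(\Omega_j)$. Then $\Pr(J=j)\ge\omega_j2^{-|v_j|/2}$, and

$$\mathbb E\ln\frac1{\omega_J}=\sum_j(\omega_j-\omega_{j+1})\ln\frac1{\omega_j}\le\int_0^1\ln\frac1u\,du=1.$$

This gives the entropy bound. ∎

Suppose that $K\le h$, and let $M_r$ be the memory after block $r$. Fix a corridor $b$, condition on all other wirings, and write $\theta=\theta^b$. Given $M_{<r}$, the state $M_r$ is obtained from $Z^{r,b}$ by a random map. The randomness of this map consists of the block's other samples and its coins.

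We define records $\mathcal F_r$ that determine a length $T_r$ and the prefix $\theta_{\le T_r}$, and given which $\theta_{>T_r}$ is spread. Start with $\mathcal F_0$ empty and $T_0=0$. After block $r$, apply Lemma 8 to the law of $\theta_{>T_{r-1}}$ given $(\mathcal F_{r-1},M_r)$, obtaining $J_r$. Set $\mathcal F_r=(\mathcal F_{r-1},M_r,J_r)$ and $T_r=T_{r-1}+|v_{J_r}|$.

Condition on $\mathcal F_{r-1}$ and write $T=T_{r-1}$. Each sample in $Z^{r,b}$ is equivalent to two independent parts. The part $(x_{\le T},y_{\le T})$ has a known law. The part $(x_{>T},\,s_T(\theta,x)y_{>T})$ has law $\nu_{\theta_{>T}}$. Absorb the first part into the random map and apply Lemma 7. Since $(\theta,\mathcal F_{r-1})$ and $(\theta,M_{<r})$ determine each other,

$$I(\theta;M_r\mid\mathcal F_{r-1})\le13+\frac{72}mI(Z^{r,b};M_r\mid\theta,M_{<r}).$$

By the chain rule and Lemma 8,

$$I(\theta;\mathcal F_K)\le\sum_rI(\theta;M_r\mid\mathcal F_{r-1})+K+\frac{\ln2}2\mathbb ET_K.$$

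Also $I(\theta;\mathcal F_K)\ge\ln2\cdot\mathbb ET_K$, because $\theta$ is uniform and $\mathcal F_K$ determines $T_K$ of its bits. Absorbing the last term into the left side gives

$$I(\theta;M_K)\le I(\theta;\mathcal F_K)\le28K+\frac{144}m\sum_rI(Z^{r,b};M_r\mid\theta,M_{<r}).$$

Now average over the other wirings and sum over $b$. By Fano's inequality, the left side sums to at least $B(h_0/2-1)\ln2\ge Bh/10$. Given all wirings and $M_{<r}$, the tuples $Z^{r,1},\dots,Z^{r,B}$ are independent. For each $r$, their information terms therefore sum to at most $\operatorname{Ent}(M_r)\le S$. We conclude that

$$K\ge\frac h{280+1440S/(Bm)}.$$

This inequality also holds when $K>h$. Since $Bn=\Theta(N_0/\Lambda^3)$ and $Bm=\Theta(N_0/\Lambda)$, the theorem follows from (1) and (2). ∎

### B.5 Proof of Theorem 3

With several passes, a block is no longer independent of the memory, so we use a different argument. Redefine

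$$k=\lceil25\Lambda^2\rceil,\qquad n=\lfloor1/(\mu^2k)\rfloor,\qquad D=\lceil3\Lambda\rceil.$$

We use the following consequence of hypercontractivity [21, Chapter 9]. If $A\subseteq\{\pm1\}^n$ has uniform measure $\alpha$, then the Fourier coefficients of its indicator satisfy

$$\sum_{J\subseteq[n]}\mu^{2|J|}\,\widehat{1_A}(J)^2\le\alpha^{2/(1+\mu^2)}.\tag{12}$$

**Lemma 9.** Fix $k\le t\le h$ and $\theta_{\le t-k}$, and let $\omega=(\theta_{t-k+1},\dots,\theta_t)$ be uniform. For every fixed partition of the $n$-tuples of samples into at most $2^{S'}$ cells $A$, with $1\le S'\le\mu^{-2}$,

$$\mathbb E_\omega\sum_A\big|\nu^n_{\theta,t}(A)-\nu^n_{\theta,t-1}(A)\big|\le6\mu\sqrt{S'}.$$

*Proof.* Let $Y\in\{\pm1\}^n$ collect the labels of layer $t$, and let $V$ be the rest of the data. The law of $V$ is the same under the two measures being compared. Its likelihood ratio relative to its law under $\nu^n_{\theta,t-k}$ has second moment $(1+\mu^2)^{n(k-1)}\le e$.

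Let $u_l$ be the value of $s_t$ on sample $l$, let $u_J=\prod_{l\in J}u_l$, and let $A_V=\{Y:(V,Y)\in A\}$. Conditionally on $V$, the sum in the statement equals

$$\Delta=\sum_A\Big|\sum_{J\ne\emptyset}\mu^{|J|}\,\widehat{1_{A_V}}(J)\,u_J\Big|.$$

By Cauchy–Schwarz, it suffices to prove $\mathbb E\Delta^2\le12\mu^2S'$ when $V$ is drawn under $\nu^n_{\theta,t-k}$. Under this law, $V$ is independent of $\omega$.

Call $V$ *generic* if $\mathbb E_\omega u_J=0$ whenever $1\le|J|\le2D$. For a given $J$, this holds as soon as the products over $J$ of the two lamps differ at one of the $k$ steps of $\omega$. So $V$ fails to be generic with probability at most $(n+1)^{2D}2^{-k}\le\mu^2$. As $\Delta\le2$, such $V$ contribute at most $4\mu^2$ to $\mathbb E\Delta^2$.

Write $\Delta\le\Delta_{\rm low}+\Delta_{\rm high}$, splitting the inner sum into $|J|\le D$ and $|J|>D$. By Cauchy–Schwarz and Parseval's identity,

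$$\Delta_{\rm high}^2\le\sum_{j>D}\binom nj\mu^{2j}\le2^{-D}\le\mu^2.$$

For generic $V$, the functions $u_J$ of $\omega$ with $|J|\le D$ are orthonormal. Let $\alpha_A$ be the measure of a nonempty section $A_V$. Cauchy–Schwarz with weights $\alpha_A$, followed by (12) and concavity, gives

$$\mathbb E_\omega\Delta_{\rm low}^2\le\sum_A\frac{\alpha_A^{2/(1+\mu^2)}-\alpha_A^2}{\alpha_A}\le\sum_A\alpha_A^{1-2\mu^2}-1\le4^{\mu^2S'}-1\le3\mu^2S'.$$

Altogether, $\mathbb E\Delta^2\le4\mu^2+2\mu^2+6\mu^2S'\le12\mu^2S'$. ∎

Suppose, for a contradiction, that $R:=KP\le h/(4k)$. Fix all coins, and the wirings and samples of all corridors but the first, so that the success probability remains at least $1/2$. Write $\theta=\theta^1$.

The learner is now a deterministic protocol among $K$ players, where player $i$ holds $Z^{i,1}$. In each of $R$ rounds, one player announces the memory after its block. The inputs consistent with the first $r$ messages form a product $\prod_iA_{i,r}$, and only the speaker's set changes in a round.

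Call round $r$, with speaker $i$, *bad* if

$$\nu_\theta^n(A_{i,r})>(1+1/K)\,\nu_{\theta,t}^n(A_{i,r})\quad\text{for some }t\text{ with }rk\le t\le h.$$

We bound the probability that $r$ is the first bad round. Consider the hybrid experiment in which player $i$ receives real samples and every other player receives samples of $\nu_{\theta,(r-1)k}$. Take any $\theta$ and any $r$ messages with no bad round before $r$. Each other player's set is either the whole space or was last changed in a round that was not bad. The real probability of this outcome is therefore at most $(1+1/K)^K\le e$ times its hybrid probability.

In the hybrid, condition on $\theta_{\le(r-1)k}$ and on the other players' inputs. The rest of $\theta$ is still uniform. The possible sets $A_{i,r}$ form a fixed partition with at most $2^{PS}$ cells, because player $i$'s own messages determine the transcript. Every bad cell satisfies

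$$\nu_\theta^n(A)\le(K+1)\sum_{rk<t\le h}\big|\nu^n_{\theta,t}(A)-\nu^n_{\theta,t-1}(A)\big|.$$

We have $\mu\sqrt S\le8/H^3$, and hence $PS\le\mu^{-2}$. By Lemma 9, round $r$ is the first bad round with probability at most $6e(K+1)h\mu\sqrt{PS}$. Summing over the rounds, a bad round occurs with probability at most

$$12eR^2h\mu\sqrt S\le\frac{6e}{k^2}\le\frac1{10}.$$

An outcome with no bad round is at most $e$ times as likely as in the experiment where all players receive samples of $\nu_{\theta,Rk}$. In that experiment the transcript is independent of $\theta_{>Rk}$. Since $Rk\le h/4$, it yields $\theta_{\le h_0}$ with probability at most $2^{-h/4}$. The real success probability is thus at most $1/10+e2^{-h/4}<1/2$, a contradiction.

Hence $KP>h/(4k)$. By (2), $N\ge Bnh/(48kP)=\Omega\big(N_0H/(\Lambda^4P)\big)$. Together with (1), this proves the theorem. ∎
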